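# Quadratic Constraints Are Optimal in Conformal Margin Among All Decentralized Stability Criteria for Reciprocal Power Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decentralized stability criterion assigns to each converter a set of admissible admittances. Gain, phase, partitioned and geometric criteria use sets of different shapes, and it has not been known how much room the best possible criterion could offer. This paper determines that limit for a given balanced reciprocal network with any topology and any number of converters. Room is measured by a conformal margin, the inner radius of the admissible set about a balanced reference model. The converters themselves need not be balanced. We prove that the margins of every valid criterion, whatever the shape of its sets, satisfy one linear matrix inequality per frequency and sequence component. Conversely, continuous margins that satisfy these inequalities strictly are achieved by a local quadratic constraint together with a local encirclement count. Up to its boundary, the trade-off between converters over all decentralized criteria is therefore given by a semidefinite program. The proof extends Lavrentiev's inequality for two non-overlapping domains, with the sharp constant, to any number of domains coupled by a complex symmetric matrix.

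## I. Introduction

Operators of converter-dominated grids need requirements that each manufacturer can verify alone and that jointly guarantee small-signal stability. These requirements should exclude as few designs as possible. Grid-following (GFL) and grid-forming (GFM) converters share one network, so room granted to one unit is generally taken from another.

Many decentralized criteria are now available. They use forbidden regions for impedances [1], gain and phase [2], [3], scaled relative graphs [4], Davis–Wielandt shells [5] and Gershgorin discs [6]. Recent methods search for multipliers by semidefinite programming [7], [8]. Cifelli and Anta [9] showed that, at a single frequency, some converters can be given a gain bound and the others a phase bound. Their network constraint describes a trade-off between the two groups. They leave open how to select the requirements optimally when the converter models are unknown.

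Each of these works fixes a family of shapes and works within it. Classical converse results also fix the shapes. For reciprocal networks, the natural test is exact when the local sets are half-planes [10] or discs [11], and converse multiplier theorems for gain and phase uncertainty appear in [12]. None of this excludes a new criterion, perhaps with non-convex sets and no multiplier, that gives more room to every converter at once. Even comparing existing criteria is difficult, because their compliance indices are not commensurable [6].

This paper optimizes over all criteria, which requires a size measure for sets of any shape. The distance to the boundary is too coarse, since it does not distinguish a phase half-plane from a gain disc inscribed in it. We use the inner radius. It equals the gain bound for a disc, and its reciprocal is the logarithmic capacity of the forbidden region in the impedance plane. Throughout, the network is known, balanced and reciprocal, and sizes are measured about balanced reference models.

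There are three contributions. First, we characterize the inner radii of arbitrary open sets on which a reciprocal interconnection stays nonsingular (Theorem IV.2). Second, we deduce the region of margins achievable by decentralized criteria, up to its boundary, and a criterion that achieves it (Theorem IV.1). Third, we obtain an optimal selection procedure and solve two cases in closed form.

For two ports, Theorem IV.2 is equivalent to Lavrentiev's inequality [13]. The achieving test has the form of the interaction measure of Grosdidier and Morari [14], with an optimized diagonal approximation as in [15]. That form is not new. The new result is that no other decentralized criterion has better margins. The proof is a maximum principle in the manner of Ahlfors [16], and its correlated perturbations are in the spirit of Borell [17].

## II. Size and Compatibility of Local Requirements

We write $\mathbb D$ for the open unit disc, $\hat{\mathbb C}$ for the Riemann sphere and $\overline\sigma$ for the largest singular value. A complex matrix is symmetric if $A=A^\top$. A *circular domain* is a Möbius image of $\mathbb D$: a disc, a half-plane or the exterior of a disc.

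### A. Inner Radius

Let $\Omega\subset\hat{\mathbb C}$ be open with $0\in\Omega$. If $\Omega$ contains the allowed admittances, the forbidden impedances form the compact set $K=\{1/z: z\in\hat{\mathbb C}\setminus\Omega\}$. The *inner radius* is

$$\operatorname{rad}\Omega=1/\operatorname{cap}K\in(0,\infty],$$

where cap is logarithmic capacity. We set $\operatorname{rad}\Omega=0$ if $0\notin\Omega$. We use the following standard facts [18, Ch. 5].

- **(F1)** The radius is monotone under inclusion and is unchanged by deleting one nonzero point.
- **(F2)** If $f:\mathbb D\to\Omega$ is a conformal bijection with $f(0)=0$, then $\operatorname{rad}\Omega=|f'(0)|$.
- **(F3)** The radius of $\Omega$ is the supremum of $\operatorname{rad}G$ over domains $G\ni0$ with $\overline G\subset\Omega$ that are bounded by finitely many disjoint smooth Jordan curves.

The disc $|z|<\gamma$ has radius $\gamma$. A half-plane whose boundary is at distance $d$ has radius $2d$. A sector of half-aperture $\vartheta$, seen from a point on its bisector at distance $d$ from the apex, has radius $4\vartheta d/\pi$.

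For bounded $\Omega$, $\log\operatorname{rad}\Omega$ is the expected value of $\log|z|$ at the point where Brownian motion from $0$ first leaves $\Omega$. The radius is thus a mean margin, in decibels, against random drift of the admittance.

### B. Compatibility

Sets $\Omega_1,\dots,\Omega_n\subset\hat{\mathbb C}$ are *compatible* with $Z\in\mathbb C^{n\times n}$ if

$$\det(Q+PZ)\ne0\quad\text{whenever } p_i/q_i\in\Omega_i\text{ for all }i,$$

where $P=\operatorname{diag}(p_i)$, $Q=\operatorname{diag}(q_i)$ and $(p_i,q_i)\neq(0,0)$. At finite points $z_i=p_i/q_i$, this reads $\det(I+Z\operatorname{diag}(z_i))\neq0$.

The relevant network quantity is the distance to the complex diagonal matrices,

$$\delta(A)=\min_{C\ \mathrm{diagonal}}\overline\sigma(A-C).$$

For $R=\operatorname{diag}(r_i)\succ0$, the number $\delta(R^{1/2}ZR^{1/2})$ is continuous and nondecreasing in each $r_i$.

For row vectors, put $|x\wedge y|=(|x|^2|y|^2-|xy^*|^2)^{1/2}$. This is unchanged when the pair $(x,y)$ is transformed by a $2\times2$ matrix of determinant one. In the next lemma, subscripts denote rows.

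**Lemma II.1 (Dual description of $\delta$).** *Let $A\in\mathbb C^{n\times n}$.*

1. *For every $W\in\mathbb C^{n\times\ell}$,*
$$\sum_i|W_i\wedge(AW)_i|\le\delta(A)\sum_i|W_i|^2.\tag{1}$$
2. *If $A$ is symmetric and $\rho=\delta(A)>0$ is attained at $C$, there are $\ell$ and a nonzero $U\in\mathbb C^{n\times\ell}$ with*
$$(A-C)U=\rho\overline U,\qquad U_iU_i^\top=0\ \text{ for all }i.\tag{2}$$

*Proof.* See Appendix A.

## III. Decentralized Criteria for Power Grids and Their Margins

Consider $n$ converters with $2\times2$ admittances $Y_{C_i}(s)$ in a common $dq$ frame, connected to a Kron-reduced network $\mathbf Y_{net}(s)$. The operator chooses a reference admittance $Y_i^0$ for each bus. Natural choices are a current source with its filter for a GFL unit, and a voltage source behind an impedance for a GFM unit. Put

$$\Delta_i=Y_{C_i}-Y_i^0,\qquad \boldsymbol\Delta=\operatorname{diag}(\Delta_i),\qquad \mathbf Z=(\mathbf Y_{net}+\operatorname{diag}(Y_i^0))^{-1}.$$

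The deviations $\Delta_i$ are real-rational, proper and stable, and otherwise arbitrary.

A $2\times2$ admittance is *balanced* if it commutes with rotations of the $dq$ plane. It is then diagonal in the sequence basis $\mathbf e_\pm=(1,\mp j)^\top/\sqrt2$.

**Assumption 1.** $\mathbf Z$ is real-rational, proper and stable. In the sequence basis it equals $Z^+\oplus Z^-$, where $Z^\pm(s)$ are symmetric $n\times n$ matrices.

The second part holds when the references are balanced and the network consists of balanced resistors, inductors, capacitors and transformers without phase shift. The topology and the $R/X$ ratios are arbitrary.

The closed loop is stable when $\det(I+\mathbf Z\boldsymbol\Delta)$ has no zero in $\operatorname{Re}s\ge0$ or at infinity.

**Definition III.1.** A *decentralized criterion* is any list of sets $\mathcal C_1,\dots,\mathcal C_n$ of deviations. It is *valid* if the closed loop is stable for every choice of $\Delta_i\in\mathcal C_i$.

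The sets need not be convex or defined frequency by frequency, and they may be expressed in any local frame. In particular, the criterion of [9] is covered once its partition and bounds are fixed.

For $0<\omega<\infty$ and a direction $E=uv^*$ with unit vectors $u,v\in\mathbb C^2$, define

$$\Omega_i(\omega,E)=\operatorname{int}\{z\in\mathbb C:\ \Delta(j\omega)=zE\text{ for some }\Delta\in\mathcal C_i\}.$$

**Definition III.2.** The *conformal margin* of converter $i$ is

$$m_i(\omega)=\inf_E\operatorname{rad}\Omega_i(\omega,E).$$

If the allowed values of $\Delta_i(j\omega)$ form the ball $\overline\sigma(\Delta_i)<\gamma$, the margin is $\gamma$. If they are given by the phase condition $e^{j\theta}Y_{C_i}+e^{-j\theta}Y_{C_i}^*\succ0$, and the reference $Y_i^0(j\omega)=yI$ satisfies it, the margin is $2\operatorname{Re}(e^{j\theta}y)$. Gain and phase requirements are thus measured on one scale.

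## IV. The Optimal Decentralized Stability Conditions

For $r\in(0,\infty)^n$, let $R=\operatorname{diag}(r_i)$, $\mathbf R=\operatorname{diag}(r_iI_2)$ and

$$\nu(\omega,r)=\max_\pm\ \delta\big(R^{1/2}Z^\pm(j\omega)R^{1/2}\big).$$

**Theorem IV.1 (Optimal Margin Theorem).** *Let Assumption 1 hold.*

1. *If a valid decentralized criterion has $m_i(\omega)\ge r_i$ for all $i$ at some $\omega\in(0,\infty)$, then $\nu(\omega,r)\le1$.*

2. *Let $r:[0,\infty]\to(0,\infty)^n$ be continuous with $\nu(\omega,r(\omega))<1$ throughout, and extend it evenly to negative $\omega$. There are $2\times2$ matrices $C_i(\omega)$, continuous on $\mathbb R\cup\{\infty\}$ with $C_i(-\omega)=\overline{C_i(\omega)}$, such that*
$$\overline\sigma\big(\mathbf R^{1/2}(\mathbf Z(j\omega)-\operatorname{diag}(C_i))\mathbf R^{1/2}\big)<1\quad\text{for all }\omega.\tag{3}$$
*For any such $C_i$, the following criterion is valid and has $m_i(\omega)=r_i(\omega)$ on $(0,\infty)$. Converter $i$ is accepted if*
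$$\Delta_i^*\Delta_i\prec r_i^2\,(I+C_i\Delta_i)^*(I+C_i\Delta_i)\quad\text{for all }\omega\in[0,\infty],\tag{4}$$
*and the closed curve $\det(I+C_i(\omega)\Delta_i(j\omega))$, $\omega\in\mathbb R\cup\{\infty\}$, has winding number zero about the origin.*

The local test connects $\Delta_i$ to a fictitious Thévenin impedance $C_i$. It asks for no encirclement and for a closed-loop admittance $\Delta_i(I+C_i\Delta_i)^{-1}$ of gain less than $r_i$.

The two parts match. Suppose that some valid criterion has margins at least $r(\omega)$, with $r$ positive and continuous on $[0,\infty]$. Then for every $\chi\in(0,1)$, the test (4) achieves the margins $\chi r(\omega)$ at all buses and frequencies simultaneously.

The core of the proof is the following statement about matrices.

**Theorem IV.2 (Network Lavrentiev Inequality).** *Let $Z\in\mathbb C^{n\times n}$ be symmetric and $r\in(0,\infty)^n$. There are open sets $\Omega_i$ compatible with $Z$ and satisfying $\operatorname{rad}\Omega_i\ge r_i$ if and only if*

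$$\delta(R^{1/2}ZR^{1/2})\le1.\tag{5}$$

*In that case they can be taken to be circular domains.*

*Suppose further that the $\Omega_i$ are compatible simply connected domains with $\operatorname{rad}\Omega_i=r_i$, and that (5) holds with equality. If deleting row and column $k$ makes (5) strict, then $\Omega_k$ is a circular domain.*

In the impedance plane, this says that valid forbidden regions $K_i$ of positive capacity can all be replaced by discs of radii $\operatorname{cap}K_i$. Since $\operatorname{cap}K\le\frac12\operatorname{diam}K$ [18, Ch. 5], no diameter increases either.

Inscribing discs centered at the origin and applying [11] would lose up to Koebe's factor of four, even for simply connected sets. The proof below instead moves the reference point to the position where (5) is worst. It uses one lemma about a single domain.

**Lemma IV.3 (Circular means).** *Let $\rho\ge1$. Let $\alpha,\beta$ be holomorphic on $\mathbb D$ with $\alpha(0)=1$, $\beta(0)=0$ and $\alpha\beta'-\alpha'\beta=1$. For $|\mu|<1$, put*

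$$\Phi(\eta,\mu)=\frac{|\alpha(\eta)|^2+\rho^2|\beta(\eta)|^2-2\rho\operatorname{Re}\big(\mu\,\alpha(\eta)\overline{\beta(\eta)}\big)}{1-|\eta|^2},\qquad \varphi(\mu)=\inf_{\eta\in\mathbb D}\Phi(\eta,\mu).$$

*For all sufficiently small $t>0$, the mean of $\varphi$ over the circle $|\mu|=t$ is at most $\sqrt{1-t^2}$. The inequality is strict unless $\rho=1$ and $\alpha\equiv1$.*

*Proof.* See Appendix B.

*Proof of Theorem IV.2.* Assume (5), and choose $C=\operatorname{diag}(c_i)$ with $\overline\sigma(R^{1/2}(Z-C)R^{1/2})\le1$. The circular domains $\{p/q:|p|<r_i|q+c_ip|\}$ have radii $r_i$. On their product,

$$Q+PZ=(Q+PC)\big(I+\Lambda(Z-C)\big),\qquad \Lambda=\operatorname{diag}\Big(\frac{p_i}{q_i+c_ip_i}\Big).$$

Since $|\Lambda_{ii}|<r_i$, both factors are invertible. This proves sufficiency. The rest takes five steps.

*Step 1: Reduction to simply connected domains.* By (F3) and the continuity and monotonicity of $\delta$, it suffices to treat domains $G_i\ni0$ that have compatible closures and are bounded by finitely many disjoint smooth Jordan curves.

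Fix a point of $\overline G_2\times\dots\times\overline G_n$. Then $\det(Q+PZ)$ is a nonzero linear form in $(p_1,q_1)$, so it vanishes at exactly one point of $\hat{\mathbb C}$. This point depends continuously on the other coordinates and avoids $\overline G_1$. By connectedness, it stays in one component of $\hat{\mathbb C}\setminus\overline G_1$.

Add all the other components to $\overline G_1$. The result is a closed Jordan domain in the sphere. Compatibility is preserved and the radius does not decrease. Repeat for each index in turn.

We may therefore assume that $\Omega_i=f_i(\mathbb D)$, where $f_i$ is univalent and meromorphic with $f_i(0)=0$ and $f_i'(0)=r_i$.

*Step 2: Moving the reference point.* The function $1/f_i'$ is holomorphic, and its only possible zero is a double zero at a pole of $f_i$. It therefore has a holomorphic square root $q_i$ with $q_i(0)=r_i^{-1/2}$. The function $p_i=f_iq_i$ is holomorphic, and

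$$q_ip_i'-q_i'p_i=1.\tag{6}$$

For $\zeta\in\mathbb D^n$, evaluate the $i$th entries of $P,Q,P',Q'$ at $\zeta_i$, and define

$$N=(Q'+P'Z)(Q+PZ)^{-1},\qquad S=\operatorname{diag}\big(\sqrt{1-|\zeta_i|^2}\big),\qquad\Psi(\zeta)=\delta(SNS).$$

By (6) and $Z=Z^\top$, the matrix $(Q+PZ)^\top(Q'+P'Z)$ is symmetric. Hence $N$ is symmetric. Moreover, $N(0)$ differs from $R^{1/2}ZR^{1/2}$ by a diagonal matrix. We must show that $\Psi(0)\le1$.

*Step 3: An inequality at a maximum.* Suppose that $\Psi$ attains a maximum $\rho\ge1$ at $\zeta^\circ$. The maximum is over $\mathbb D^n$, or over $\overline{\mathbb D}^n$ if the data extend there with $Q+PZ$ invertible. A superscript $\circ$ denotes evaluation at $\zeta^\circ$, and $s_i=S^\circ_{ii}$.

Apply Lemma II.1 to $S^\circ N^\circ S^\circ$, obtaining $C=\operatorname{diag}(c_i)$ and $U$. Let $\mathcal A=\{i:U_i\neq0\}$. If $s_i=0$, then (2) gives $-c_iU_i=\rho\overline U_i$, and multiplying by $U_i^\top$ gives $U_i=0$. Hence $|\zeta_i^\circ|<1$ for $i\in\mathcal A$.

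Put $X=(Q^\circ+P^\circ Z)^{-1}S^\circ U$ and $V=ZX$. For $i\in\mathcal A$,

$$q_i^\circ X_i+p_i^\circ V_i=s_iU_i,\qquad q_i'^\circ X_i+p_i'^\circ V_i=(c_iU_i+\rho\overline U_i)/s_i.\tag{7}$$

For $i\notin\mathcal A$, we have $q_i^\circ X_i+p_i^\circ V_i=0$.

Fix $i\in\mathcal A$. By (6) and (7), the pair $(X_i,V_i)$ is obtained from $(U_i,\rho\overline U_i)$ by a constant matrix of determinant one. Therefore

$$q_i(\zeta_i)X_i+p_i(\zeta_i)V_i=a_i(\zeta_i)U_i+b_i(\zeta_i)\rho\overline U_i,$$

where $a_ib_i'-a_i'b_i=1$, $a_i(\zeta_i^\circ)=s_i$ and $b_i(\zeta_i^\circ)=0$. Substitute

$$\zeta_i=\frac{\eta_i+\zeta_i^\circ}{1+\overline{\zeta_i^\circ}\eta_i},\qquad(\alpha_i,\beta_i)(\eta_i)=\frac{1+\overline{\zeta_i^\circ}\eta_i}{s_i}\,(a_i,b_i)(\zeta_i).$$

Since $d\zeta_i/d\eta_i=s_i^2/(1+\overline{\zeta_i^\circ}\eta_i)^2$, the pair $(\alpha_i,\beta_i)$ satisfies the hypotheses of Lemma IV.3. Let $\Phi_i$ and $\varphi_i$ be the associated functions.

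Let $T$ be any real invertible $\ell\times\ell$ matrix, and put

$$\lambda_i=|U_iT|^2,\qquad\mu_i=-U_iTT^\top U_i^\top/\lambda_i\qquad(i\in\mathcal A).$$

Let $\zeta_i$ range over $\mathbb D$ for $i\in\mathcal A$, and keep $\zeta_i=\zeta_i^\circ$ otherwise. Define $W$ by

$$W_i=\frac{(q_iX_i+p_iV_i)T}{\sqrt{1-|\zeta_i|^2}}\quad(i\in\mathcal A),\qquad W_i=0\quad(i\notin\mathcal A).$$

Then $SW=(Q+PZ)XT$, so $SNSW=S(Q'X+P'V)T$. For $i\in\mathcal A$, invariance of the wedge gives

$$|W_i\wedge(SNSW)_i|=|X_iT\wedge V_iT|=\rho\,|U_iT\wedge\overline U_iT|=\rho\lambda_i\sqrt{1-|\mu_i|^2}.$$

The identity $1-|\zeta_i|^2=s_i^2(1-|\eta_i|^2)/|1+\overline{\zeta_i^\circ}\eta_i|^2$ gives

$$|W_i|^2=\frac{|\alpha_iU_iT+\rho\beta_i\overline U_iT|^2}{1-|\eta_i|^2}=\lambda_i\Phi_i(\eta_i,\mu_i).$$

Insert these into (1), use $\Psi(\zeta)\le\rho$, and take the infimum over each $\eta_i$ separately. The result is

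$$\sum_{i\in\mathcal A}\lambda_i\Big(\varphi_i(\mu_i)-\sqrt{1-|\mu_i|^2}\Big)\ge0.\tag{8}$$

*Step 4: Averaging.* Let $g$ be uniformly distributed on the unit sphere of $\mathbb R^\ell$, and take $T=(I+\varepsilon gg^\top)^{1/2}$ with $\varepsilon>0$. Because $U_iU_i^\top=0$,

$$\lambda_i=|U_i|^2+\varepsilon|U_ig|^2,\qquad\mu_i=-\varepsilon(U_ig)^2/\lambda_i.$$

The same identity says that $\operatorname{Re}U_i$ and $\operatorname{Im}U_i$ are orthogonal and of equal length. The law of the complex number $U_ig$ is therefore rotation invariant. Conditional on $|U_ig|$, the weight $\lambda_i$ is fixed and $\mu_i$ is uniform on a circle. Almost surely, $0<|\mu_i|\le\varepsilon$.

For small $\varepsilon$, Lemma IV.3 shows that every term of (8) has nonpositive expectation. Each expectation must then be zero. Consequently $\rho=1$, and $\alpha_i\equiv1$ for all $i\in\mathcal A$. In that case $\beta_i(\eta)=\eta$, so $f_i$ is a Möbius map for $i\in\mathcal A$.

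*Step 5: Conclusion.* For $0<t<1$, replace $(p_i,q_i)(\zeta_i)$ by $t^{-1/2}(p_i,q_i)(t\zeta_i)$. The resulting function $\Psi_t$ is continuous on $\overline{\mathbb D}^n$ and attains its maximum. Steps 3 and 4 show that this maximum cannot exceed one. Letting $t\to1$ gives $\Psi\le1$ on $\mathbb D^n$, which proves (5).

In the equality case, $\zeta^\circ=0$ is a maximum of $\Psi$ with $\rho=1$. If $U_k$ were zero, then (1) applied to the remaining rows of $U$ would give $\delta\ge1$ for the matrix without row and column $k$. Hence $k\in\mathcal A$, and $\Omega_k$ is circular by Step 4. ∎

*Proof of Theorem IV.1.* For part 1, take $E=\mathbf e_+\mathbf e_+^*$ at every bus. Given $z_i\in\Omega_i(\omega,E)$, choose accepted deviations with $\Delta_i(j\omega)=z_iE$. Validity gives

$$0\ne\det(I+\mathbf Z\boldsymbol\Delta)(j\omega)=\det\big(I+Z^+(j\omega)\operatorname{diag}(z_i)\big).$$

These sets are therefore compatible with $Z^+(j\omega)$, and Theorem IV.2 applies. The same argument applies to $Z^-$.

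For part 2, the block-diagonal matrices satisfying (3) at a given $\omega$ form a nonempty convex set. Each of them remains feasible at nearby frequencies. A partition of unity on the circle $\mathbb R\cup\{\infty\}$ gives a continuous choice $\mathbf C=\operatorname{diag}(C_i)$. Averaging $\mathbf C(\omega)$ with $\overline{\mathbf C(-\omega)}$ gives the required symmetry.

Under (4), the matrix $\mathbf L=\boldsymbol\Delta(I+\mathbf C\boldsymbol\Delta)^{-1}$ exists and satisfies $\overline\sigma(\mathbf R^{-1/2}\mathbf L\mathbf R^{-1/2})<1$. On the imaginary axis,

$$\det(I+\mathbf Z\boldsymbol\Delta)=\det\big(I+(\mathbf Z-\mathbf C)\mathbf L\big)\prod_i\det(I+C_i\Delta_i).\tag{9}$$

By (3), $I+\tau(\mathbf Z-\mathbf C)\mathbf L$ is invertible for $0\le\tau\le1$, so the first factor has winding number zero. The other factors have winding number zero by assumption. The argument principle gives stability.

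It remains to show that stable real-rational deviations realize the stated margins. This is done in Appendix C. ∎

**Remark 1.** If all converters satisfy (4), then (9) shows that the number of unstable closed-loop poles is the sum of the $n$ local clockwise encirclement counts.

### A. Characterization of the Margin Region

By a Schur complement, $\nu(\omega,r)\le1$ holds if and only if there are diagonal matrices $C^\pm$ with

$$\begin{bmatrix}R^{-1}&Z^\pm-C^\pm\\(Z^\pm-C^\pm)^*&R^{-1}\end{bmatrix}\succeq0.\tag{10}$$

The region is thus convex in the reciprocals $1/r_i$. It depends only on the mutual impedances, that is, the off-diagonal entries of $Z^\pm$.

The next result relates it to partitions $\mathcal I_g\cup\mathcal I_\phi$ of the converters as in [9].

**Proposition IV.4 (Partition bound).** *Let $n\ge2$, and let $\nu_0$ be the largest value of $\overline\sigma(R_g^{1/2}Z^\pm_{g\phi}R_\phi^{1/2})$ over both sequences and all partitions. Then $\nu_0\le\nu\le2\nu_0$.*

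*Proof.* Let $A=R^{1/2}Z^\pm R^{1/2}$. Each $A_{g\phi}$ is a submatrix of $A-C$ for every diagonal $C$, which gives the lower bound. For a diagonal matrix $\Sigma$ of independent uniform signs, the mean of $A-\Sigma A\Sigma$ is the off-diagonal part of $A$. Each realization has norm at most $2\nu_0$. ∎

In particular, under Assumption 1, a valid criterion that gives margin $r_g$ to every GFL unit and $r_\phi$ to every GFM unit must satisfy

$$r_g\,r_\phi\;\overline\sigma(Z^\pm_{g\phi})^2\le1.$$

If the two groups are coupled, no choice of shapes can remove the trade-off between them.

## V. Selection of $r$ and $C$

Suppose that every bus has a nonzero mutual impedance to some other bus, and let $w_i>0$ be priorities. Consider the semidefinite program

$$\min_{x,\,C^\pm}\ \sum_iw_ix_i\quad\text{subject to (10) with }R^{-1}=\operatorname{diag}(x_i).\tag{11}$$

By Theorem IV.1, no valid criterion has margins at least $1/x_i$ at all buses and larger at one. Algorithm 1 turns the solution into local requirements.

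> **Algorithm 1: Selection of the local requirements at a fixed $\omega$**
>
> *Input:* $Z^\pm(j\omega)$, priorities $w_i$, a factor $\chi\in(0,1)$.
>
> 1. Solve (11).
> 2. Set $r_i=\chi/x_i$.
> 3. Set $C_i=C_{ii}^+\mathbf e_+\mathbf e_+^*+C_{ii}^-\mathbf e_-\mathbf e_-^*$.
> 4. Return $(r_i,C_i)$ for each bus.

If values on a frequency grid are interpolated, the interpolants must satisfy (3) and the continuity and symmetry conditions of Theorem IV.1.

No partition is supplied to the algorithm. In each sequence, the allowed set at bus $i$ is $\{z:|z|<r_i|1+C_{ii}^\pm z|\}$, and its type is part of the output:

- If $r_i|C_{ii}^\pm|<1$, it is a disc, giving a shifted gain bound.
- If $r_i|C_{ii}^\pm|=1$, it is a half-plane, giving a shifted phase bound.
- If $r_i|C_{ii}^\pm|>1$, it is the exterior of a forbidden disc.

Sets of the third type also appear in [7]. They are not convex, which is why the local encirclement count is needed.

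## VI. Study Cases

Both cases are exact calculations for one sequence component at one frequency.

### A. Two-Converter System

A GFL unit, a GFM unit and an infinite bus are joined to a common node by three equal impedances, normalized to one. Take the references $Y_1^0=0$ and $Y_2^0=1$. Then

$$Y_{net}^{-1}=\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad Z=\frac13\begin{bmatrix}5&1\\1&2\end{bmatrix},$$

and the margin region is $r_1r_2\le9$.

In the admittance frame, the partitioned conditions of [9] are $|Y_{C_1}|<\gamma$ and $\operatorname{Re}(e^{j\theta}Y_{C_2})>0$. Their network constraint forces $\gamma\le1/2$. Hence $r_1\le1/2$ and $r_2\le2$, and the product is at most one.

The optimal point $r_1=r_2=3$ has $C=\operatorname{diag}(5/3,2/3)$. It forbids only the closed disc with diameter $[-3/4,-1/2]$ for $Y_{C_1}$, and the closed disc with diameter $[-2,0]$ for $Y_{C_2}$. The allowed sets contain the partitioned sets for $(\gamma,\theta)=(1/2,0)$. The product of the margins is nine times larger, and no criterion can increase it further.

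### B. Converters on a Common Feeder

**Proposition VI.1 (Common feeder).** *Let $n\ge2$ and $Z_{ik}=z_0$ for all $i\ne k$. Let $r_1$ be the largest margin and $h=\sum_{i>1}r_i$. Then*

$$\delta(R^{1/2}ZR^{1/2})=\begin{cases}|z_0|(r_1+h)/2,&r_1\le h,\\ |z_0|\sqrt{r_1h},&r_1\ge h.\end{cases}$$

*Proof.* See Appendix D.

When no unit's margin exceeds the sum of the others, the total margin is therefore at most $2/|z_0|$.

For units on a single bus with zero references, the classical specification of [1] is $\operatorname{Re}(z_0Y_{C_i})>-M_i$, with positive budgets summing to one (see also [6]). Its margins are $r_i=2M_i/|z_0|$. If every $M_i\le1/2$, Proposition VI.1 shows that no criterion of any shape improves all of these margins. If $M_1>1/2$, all of them can be multiplied by $1/(2\sqrt{M_1(1-M_1)})$, and by no larger common factor.

## VII. Conclusion

For a known balanced reciprocal network and balanced reference models, the conformal margins achievable by decentralized stability criteria are described, up to the boundary, by the matrix inequalities (10). A Thévenin test with a gain limit achieves them. In this measure, new shapes for the local sets cannot improve on quadratic constraints, and one semidefinite program selects both the type and the size of each requirement.

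The result compares sizes and does not assert set inclusion. Another criterion may accept a particular converter that the optimal one rejects. The proof also needs symmetry, so it does not cover general unbalanced references or phase-shifting transformers. Whether discs also minimize the areas of the forbidden regions remains open.

## References

[1] X. Feng, J. Liu, and F. C. Lee, "Impedance specifications for stable DC distributed power systems," *IEEE Trans. Power Electron.*, vol. 17, 2002.

[2] L. Huang et al., "Gain and phase: Decentralized stability conditions for power electronics-dominated power systems," *IEEE Trans. Power Syst.*, vol. 39, 2024.

[3] D. Cifelli and A. Anta, "Decentralized small gain and phase stability conditions for grid-forming converters: Limitations and extensions," arXiv:2510.20544, 2025.

[4] E. Baron-Prada, A. Anta, and F. Dörfler, "Stability analysis of power-electronics-dominated grids using scaled relative graphs," arXiv:2601.16014, 2026.

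[5] L. Huang et al., "Decentralized stability certificates for interoperability in power-electronics-dominated power systems," arXiv:2610.26527, 2026.

[6] L. Stojanović, R. Cvetanović, P. Mattavelli, and S. Buso, "Decentralized impedance specifications for grid-connected converters: A sequence-domain Gershgorin method, and a frequency-wise framework for combining different criteria," arXiv:2611.05683, 2026.

[7] X. Liu, L. Huang, H. Chen, and H. Xin, "Scalable small-signal stability assessment of power systems based on frequency-domain quadratic constraints," arXiv:2609.35424, 2026.

[8] A. Gorbunov et al., "Systematic SDP search for decentralized stability certificates," arXiv:2610.02904, 2026.

[9] D. Cifelli and A. Anta, "Partitioned mixed small gain–phase decentralized stability criterion for power systems," arXiv:2608.03641, 2026.

[10] D. C. Youla, "A stability characterization of the reciprocal linear passive N-port," *Proc. IRE*, vol. 47, 1959.

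[11] S. Yamamoto and H. Kimura, "On structured singular values of reciprocal matrices," in *Proc. American Control Conf.*, 1995.

[12] A. Ringh, X. Mao, W. Chen, L. Qiu, and S. Z. Khong, "Gain and phase type multipliers for feedback robustness," arXiv:2203.11837, 2022.

[13] M. A. Lavrentiev, "On the theory of conformal mappings," *Trudy Fiz.-Mat. Inst. Steklov*, vol. 5, 1934.

[14] P. Grosdidier and M. Morari, "Interaction measures for systems under decentralized control," *Automatica*, vol. 22, 1986.

[15] V. Kariwala, "Multi-loop controller synthesis and performance analysis," Ph.D. thesis, University of Alberta, 2004.

[16] L. V. Ahlfors, "An extension of Schwarz's lemma," *Trans. Amer. Math. Soc.*, vol. 43, 1938.

[17] C. Borell, "The Ehrhard inequality," *C. R. Math. Acad. Sci. Paris*, vol. 337, 2003.

[18] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge Univ. Press, 1995.

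[19] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. Cambridge Univ. Press, 2013.

## Appendix: Remaining Proofs

### A. Proof of Lemma II.1

For diagonal $C$,

$$|W_i\wedge(AW)_i|=|W_i\wedge((A-C)W)_i|\le|W_i|\,|((A-C)W)_i|.$$

Summing and applying the Cauchy–Schwarz inequality gives (1).

For part 2, put $M=A-C$. Takagi's factorization [19, Sec. 4.4] gives $\overline\sigma(M)=\max_{|u|=1}\operatorname{Re}(u^\top Mu)$ for every symmetric matrix. By the equality case of Cauchy–Schwarz, each maximizer satisfies $Mu=\rho\overline u$.

Suppose that $0$ is not in the convex hull of the compact set of vectors $(u_1^2,\dots,u_n^2)$ formed from the maximizers. Separation gives a diagonal $D$ and $c>0$ with $\operatorname{Re}(u^\top Du)\ge c$ on an open neighborhood of the maximizers. On the rest of the unit sphere, $\operatorname{Re}(u^\top Mu)$ is bounded away from $\rho$. Hence $\overline\sigma(M-\varepsilon D)<\rho$ for small $\varepsilon>0$, contradicting the choice of $C$.

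There are thus maximizers $u^1,\dots,u^\ell$ and convex weights $\theta_k$ with $\sum_k\theta_k(u_i^k)^2=0$ for all $i$. The matrix with columns $\sqrt{\theta_k}\,u^k$ satisfies (2). ∎

### B. Proof of Lemma IV.3

The function $\varphi$ is an infimum of affine functions and takes values in $[0,1]$, so its means exist.

If $\alpha'(0)\ne0$, then $\Phi(\eta,0)=1+2\operatorname{Re}(\alpha'(0)\eta)+O(|\eta|^2)$ is less than one at some $\eta$. Continuity in $\mu$ at that $\eta$ gives the strict inequality. Assume from now on that $\alpha'(0)=0$. The Wronskian identity gives $\beta=\alpha\int_0^\eta\alpha^{-2}$.

*Case $\rho>1$.* Write $\alpha=1+a_2\eta^2+O(\eta^3)$ and $\beta=\eta+O(\eta^3)$. Take $\eta=\tau\mu$ with $\tau=\rho/(1+\rho^2)$. For $|\mu|=t$,

$$\Phi(\tau\mu,\mu)=1+2\tau^2\operatorname{Re}(a_2\mu^2)-\frac{\rho^2}{1+\rho^2}\,t^2+O(t^3).$$

The second term has mean zero, and $\rho^2/(1+\rho^2)>1/2$. This gives the strict inequality.

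*Case $\rho=1$.* If $\alpha\equiv1$, then $\Phi$ equals

$$\Phi_0(\eta,\mu)=\frac{1+|\eta|^2-2\operatorname{Re}(\mu\overline\eta)}{1-|\eta|^2}.$$

Its minimum is $\sqrt{1-t^2}$, attained at $\eta_0=\mu/(1+\sqrt{1-t^2})$.

Otherwise, write $\alpha=1+a$ and $\beta=\eta(1+b)$, where $a$ has a zero of exact order $k\ge2$ at the origin and $b=O(\eta^k)$. Then

$$\Phi-\Phi_0=\frac{2\operatorname{Re}a+|a|^2+|\eta|^2(2\operatorname{Re}b+|b|^2)-2\operatorname{Re}\big[\mu\overline\eta\,(a+\overline b+a\overline b)\big]}{1-|\eta|^2}.$$

At $\eta=\eta_0$, the numbers $|\eta_0|$ and $\mu\overline\eta_0$ depend only on $t$. The terms linear in $a$ and $b$ therefore have mean zero. The mean of $\Phi(\eta_0,\mu)$ is $\sqrt{1-t^2}+O(t^{2k})$.

The gradient of $\Phi_0$ in $\eta$ vanishes at $\eta_0$. The gradient of $\Phi$ there has length $2|a'(\eta_0)|+O(t^{k+1})$, which is of exact order $t^{k-1}$, uniformly in $\arg\mu$. The second derivatives of $\Phi$ are bounded near $(0,0)$. A gradient step from $\eta_0$ therefore gives $\varphi(\mu)\le\Phi(\eta_0,\mu)-ct^{2k-2}$ for some $c>0$.

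The mean of $\varphi$ is thus at most $\sqrt{1-t^2}-ct^{2k-2}+O(t^{2k})$. This is less than $\sqrt{1-t^2}$ for small $t$. ∎

### C. Margins of the Criterion in Theorem IV.1

Fix a bus, a frequency $\omega\in(0,\infty)$ and a direction $E=uv^*$. Put $c=v^*C_i(\omega)u$. Since $zE(I+zC_iE)^{-1}=zE/(1+cz)$, the matrix $zE$ satisfies (4) at $\omega$ exactly when $z$ lies in

$$D=\{z\in\mathbb C:|z|<r_i(\omega)|1+cz|\}.$$

By (F1) and (F2), $\operatorname{rad}D=r_i(\omega)$. It suffices to show that every $z\in D$ is realized by an accepted deviation. For $z=0$, take $\Delta=0$.

For $z\neq0$, choose a bounded simply connected subdomain of $D$ containing $0$ and $z$. Let $\psi$ be its Riemann map, normalized by $\psi(0)=0$ and $\psi(t)=z$ for some $t\in(0,1)$. Approximate $w\mapsto\psi(tw)$ by a Taylor polynomial and add a small multiple of $w$. This gives a polynomial $F$ with $F(0)=0$, $F(1)=z$ and $F(\overline{\mathbb D})\subset D$.

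Let $b_\varepsilon(s)=\varepsilon/(s-j\omega+\varepsilon)$. For $0\le\tau\le1$, define the stable, proper, real-rational matrix

$$\Delta^\tau(s)=F(\tau b_\varepsilon(s))\,E+\overline{F(\tau b_\varepsilon(\overline s))}\;\overline E+\tau\,\frac{K_0+K_1s}{s+1}.$$

The second term is $O(\varepsilon)$, uniformly for $s=j\omega'$ with $\omega'\ge0$. Real matrices $K_0,K_1=O(\varepsilon)$ can therefore be chosen so that $\Delta^1(j\omega)=zE$.

The pairs $(\omega',\Delta)$ satisfying the inequality in (4) form an open set. It contains the compact set

$$\big([0,\infty]\times\{0\}\big)\cup\big(\{\omega\}\times F(\overline{\mathbb D})E\big).$$

Since $|b_\varepsilon(j\omega')|\le\min(1,\varepsilon/|\omega'-\omega|)$, the graphs of $\Delta^\tau$ over $[0,\infty]$ lie in any given neighborhood of this compact set for small $\varepsilon$, uniformly in $\tau$. Hence every $\Delta^\tau$ satisfies (4).

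The local winding number is then constant in $\tau$, and it is zero at $\Delta^0=0$. So $\Delta^1$ is accepted, and $m_i(\omega)=r_i(\omega)$. ∎

### D. Proof of Proposition VI.1

Diagonal entries do not affect $\delta$. After factoring out $z_0$, it suffices to treat $A=vv^\top$ with $v_i=\sqrt{r_i}$. Put $\Gamma=r_1+h$.

Suppose that $r_1\le h$. The choice $C=(\Gamma/2)I$ gives $\delta(A)\le\Gamma/2$. The numbers $r_i$ are the side lengths of a closed, possibly degenerate, polygon, so there are unimodular $\tau_i$ with $\sum_ir_i\tau_i=0$. Take $W_i=v_i(1,\tau_i)$. Then $(AW)_i=v_i(\Gamma,0)$, and (1) gives $\Gamma^2\le2\Gamma\,\delta(A)$.

Suppose that $r_1\ge h$. The off-diagonal part of the first row gives $\delta(A)\ge\sqrt{r_1h}$. For $C=\operatorname{diag}(r_1,h,\dots,h)$, the real symmetric matrix $A-C$ has eigenvalues $\pm\sqrt{r_1h}$ and, if $n>2$, also $-h$. Its norm is $\sqrt{r_1h}$. ∎
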